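# THE EXACT WORST-CASE CONVERGENCE ORDER OF THE REGULARIZED CENTRAL PATH FOR P₀ LCPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized central path of Zhao and Li combines a Tikhonov term of size $\theta^p$ with a smoothing term of size $\theta^q$. We determine how fast this path, when bounded, approaches its limit for a P₀ linear complementarity problem (LCP). The worst-case order in $\theta$ is $\gcd(1,p/2,q/2)$ if $p<q$ and $\gcd(1,p,q/2)$ if $p\ge q$, where the gcd is read as zero if $p$ or $q$ is irrational. For rational exponents the path is analytic in the corresponding power of $\theta$, and the order is attained by P₀ and R₀ problems with small integer data. For almost all $(p,q)$ the worst order in dimension $n$ is $2^{-\Theta(n)}$. If $q+4p<2$ and $q/p$ is irrational, the iterates of the Zhao–Li algorithm with unit weights can converge more slowly than any prescribed negative power of the iteration count. We also show that a bounded ordinary central path of a P₀ LCP is analytic in the square root of its parameter, as was known for sufficient matrices.

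**Key words.** linear complementarity problem, P₀ matrix, regularized central path, convergence order, analyticity, Diophantine approximation

**AMS subject classifications.** 90C33, 90C51, 65K05, 14P10

## 1. Introduction

Given $M\in R^{n\times n}$ and $d\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge 0,\quad Mx+d\ge 0,\quad x^T(Mx+d)=0.$$

We call $M$ a P₀ matrix if its principal minors are nonnegative, and an R₀ matrix if the LCP with $d=0$ has only the zero solution [4]. It is a P$_*$ matrix if, for some $\tau\ge0$,

$$x^TMx+\tau\sum_i\max\{x_i(Mx)_i,0\}\ge0\quad\text{for all }x\in R^n.$$

The P$_*$ matrices coincide with the sufficient matrices [12] and form a proper subclass of P₀.

We first review what is known about the end of a central path. For affine P₀ problems, convergence of a bounded path follows from its algebraic nature (see Kojima, Megiddo and Noma [7]), but this argument does not identify the rate. For sufficient LCPs, Stoer and Wechs [11] proved that infeasible central paths are analytic in the square root of the path parameter at the limit point. In semidefinite optimization, the root needed to restore analyticity may grow exponentially with the dimension; see [2, 9].

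Zhao and Li [14, 15] introduced the regularized central path, whose simplest form is

$$x>0,\qquad x_i(Mx+d+\theta^px)_i=\theta^q,\quad i=1,\dots,n.$$

The exponents $p>0$ and $q\ge1$ are arbitrary real numbers. The path exists for every P₀ LCP, and it is the basis of the non-interior-point algorithm in [16]. For P₀ problems, the global results in [16, Theorems 2.1 and 3.2] give boundedness and convergence along subsequences under a properness condition. A rate is obtained there only under a nondegeneracy assumption that makes the solution unique.

The purpose of this paper is to find the best rate that holds without such an assumption. It depends on the arithmetic of $p$ and $q$.

i) A bounded path of a P₀ LCP approaches its limit like $\theta^\omega$, unless it is eventually constant. The order $\omega$ belongs to an explicit additive group that depends only on $p$ and $q$. The same argument extends the square-root analyticity of Stoer and Wechs from sufficient matrices to all P₀ matrices.

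ii) This restriction is sharp. For example, the worst-case order is $1/2$ for the pair $(p,q)=(2,3)$ used in the experiments of [16], and it is $1/200$ for $(2,3.01)$. For $(2,\pi)$, no positive order is valid in all dimensions.

iii) For $q+4p<2$, slow convergence can be forced on the iterates of the algorithm as well. The phenomenon is absent in this range for solvable P$_*$ problems.

The proof of i) combines two classical ideas. The first is that all complex solutions of the path equations are real. In the setting of linear programming this goes back to Varchenko [13]; see also [5]. The second is that reality of all branches restricts the exponents of a fractional power series, as in Rellich's perturbation theory [10]. Series with real exponents were applied to central paths in [1]. For ii), we construct LCPs whose paths multiply and divide powers of $\theta$.

Section 2 recalls the path and the algorithm. Section 3 restricts the possible orders, and section 4 constructs the matching examples. The iterates are treated in section 5, and section 6 contains final remarks.

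*Notation.* The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Powers and roots of vectors are componentwise, and $A^p=\mathrm{diag}(a^p)$. For functions of $\theta$, asymptotic symbols refer to $\theta\to0^+$, and $f\sim h$ means $f/h\to1$. Throughout, $p>0$, $q\ge1$ and $r=\min\{p,q\}$.

## 2. The regularized central path

Fix $a\in R^n_{++}$ and $b,c\in R^n$, and let

$$G_\theta(x,y)=\begin{pmatrix}x+y-\sqrt{(x-y)^2+4\theta^qa^q}\\ y-Mx-d-\theta^pA^px\end{pmatrix}.$$

The *regularized central path* consists of the solutions $(x(\theta),y(\theta))$ of $G_\theta(x,y)=\theta(b,c)$ for $\theta\in(0,1]$. Equivalently, $x(\theta)-\theta b/2$ is a positive solution of

$$x_i\Big[(M+\varepsilon A^p)x+d+sc+\tfrac s2(M+\varepsilon A^p-I)b\Big]_i=\mu a_i^q,\quad i=1,\dots,n,\tag{2.1}$$

with $(s,\varepsilon,\mu)=(\theta,\theta^p,\theta^q)$.

Algorithm 2.1 of [16], which we call the *Zhao–Li algorithm*, produces decreasing parameters $\theta_k$ and points $(x^k,y^k)\in\mathcal N(\beta,\theta_k)$, where

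$$\mathcal N(\beta,\theta)=\{(x,y):\|G_\theta(x,y)-\theta(b,c)\|\le\beta\theta\}.$$

We only need to know that each iteration has one of two forms.

(A) An approximate Newton step is accepted. Then $\theta_{k+1}=\theta_k^2$ and
$$(x^{k+1},y^{k+1})=(x^k,y^k)-\nabla G_{\theta_k}(x^k,y^k)^{-1}G_0(x^k,y^k).$$

(B) A centering step is taken and $\theta$ is reduced. Then $(x^{k+1},y^{k+1})$ lies in both $\mathcal N(\beta,\theta_k)$ and $\mathcal N(\beta,\theta_{k+1})$.

For $(x,y)\in\mathcal N(\beta,\theta)$, subtract half of the first block of $G_\theta(x,y)$ from $x$. The resulting vector $\bar x$ is positive and satisfies

$$\bar x_i(M\bar x+d+\theta^pA^p\bar x+f)_i=\theta^qa_i^q,\qquad f=O(\theta),\quad x-\bar x=O(\theta);\tag{2.2}$$

see [16, (3.4)–(3.6)]. We use the following known facts.

**THEOREM 2.1** [16, Proposition 2.1 and Theorems 2.1, 3.2, 5.1]. *Let $M$ be a P₀ matrix.*

*(i) The point $(x(\theta),y(\theta))$ exists and is unique for every $\theta\in(0,1]$.*

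*(ii) If $M$ is also an R₀ matrix, then the path is bounded, and $\theta_k\to0$ in every infinite run of the algorithm.*

*(iii) If $M$ is a P$_*$ matrix, the LCP is solvable and $p\le1$, then $\theta_k\to0$ in every infinite run.*

We now introduce the group that governs the rate. Let $\Lambda$ be the set of numbers

$$k_0+k_1p+k_2q,\qquad k_0\in\mathbb Z,\quad k_2\in\tfrac12\mathbb Z,\quad k_1\in\begin{cases}\frac12\mathbb Z&\text{if }p<q,\\ \mathbb Z&\text{if }p\ge q.\end{cases}\tag{2.3}$$

Let $\Lambda_0$ be the subgroup obtained by taking $k_0=0$. An element of either group has *height at most $H$* if it has such a representation with all $|k_i|\le H$. For $H\ge1$, let $\delta(H)$ be the least positive element of $\Lambda$ of height at most $H$. Note that $\delta(H)\le r/2$. Finally, put

$$g=g(p,q)=\inf\{\omega\in\Lambda:\omega>0\}.$$

If $p$ and $q$ are rational, then $\Lambda=g\mathbb Z$ and $g$ is the gcd given in the abstract. Otherwise $\Lambda$ is dense and $g=0$.

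## 3. Convergence orders for P₀ LCPs

Let $\mathbb F$ be the field of formal series $\sum_\lambda c_\lambda t^\lambda$ with real coefficients whose support is a well-ordered subset of $R$. The least exponent of a nonzero series is its *valuation*, and the sign of the corresponding coefficient is its sign. The field $\mathbb F[\mathrm i]$ of such series with complex coefficients is algebraically closed [8], so $\mathbb F$ is real closed.

**LEMMA 3.1.** *Let $\mathcal P$ be a first-order formula in the language of ordered fields, with real constants, and let $\lambda_1,\dots,\lambda_m\in R$. Then $\mathcal P(t^{\lambda_1},\dots,t^{\lambda_m})$ holds in $\mathbb F$ if and only if $\mathcal P(\theta^{\lambda_1},\dots,\theta^{\lambda_m})$ holds in $R$ for all sufficiently small $\theta>0$.*

*Proof.* By quantifier elimination [3], $\mathcal P$ is equivalent in both fields to the same Boolean combination of polynomial sign conditions. After substitution, each polynomial becomes a finite sum of real powers. Its sign in $\mathbb F$ and its sign for small $\theta$ are both the sign of its lowest nonzero coefficient, or zero if there is none. □

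The next lemma is the key use of the P₀ property.

**LEMMA 3.2.** *Let $M$ be a P₀ matrix, $D$ a diagonal matrix over $\mathbb F$, and $h,m\in\mathbb F^n$ with $m>0$. Suppose that $z\in\mathbb F[\mathrm i]^n$ satisfies*

$$z_j(Mz+Dz+h)_j=m_j\quad\text{and}\quad D_{jj}+m_j/|z_j|^2>0,\qquad j=1,\dots,n.$$

*Then $z\in\mathbb F^n$.*

*Proof.* Divide the $j$th equation by $z_j$ and take imaginary parts. This gives $(M+\Delta)\,\mathrm{Im}\,z=0$, where $\Delta$ is diagonal with entries $D_{jj}+m_j/|z_j|^2>0$. We have

$$\det(M+\Delta)=\sum_{J\subseteq\{1,\dots,n\}}\det M_{JJ}\prod_{j\notin J}\Delta_{jj}>0,\tag{3.1}$$

because every term is nonnegative and the term for $J=\emptyset$ is positive. Hence $\mathrm{Im}\,z=0$. □

**THEOREM 3.1.** *Let $M$ be a P₀ matrix, and suppose that the regularized central path is bounded. Then $x(\theta)$ converges to a solution $x^*$ of the LCP, and the following hold.*

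*(i) For each $\ell\in R^n$, either $\ell^T(x(\theta)-x^*)$ vanishes for all small $\theta$, or*
$$\ell^T(x(\theta)-x^*)\sim\kappa\theta^\omega\quad\text{with }\kappa\ne0\text{ and }0<\omega\in\Lambda.$$
*If $b=c=0$, then $\omega\in\Lambda_0$.*

*(ii) If $p$ and $q$ are rational, then for small $\theta$ the vector $x(\theta)$ is a convergent power series in $\theta^g$. In particular, $\|x(\theta)-x^*\|=O(\theta^g)$.*

*Proof.* By Theorem 2.1(i) and Lemma 3.1, system (2.1) with $(s,\varepsilon,\mu)=(t,t^p,t^q)$ has a unique positive solution $\xi\in\mathbb F^n$. A bound on the path also transfers to $\xi$, so each $\xi_j$ has nonnegative valuation.

We claim that all exponents occurring in $\xi$ belong to $\Lambda$. Suppose that an exponent $\lambda\notin\Lambda$ occurs. Then $2\lambda\notin2\Lambda$. Choose a homomorphism $\chi$ from the additive group $R$ to the unit circle such that

$$\chi=1\text{ on }2\Lambda,\qquad\chi(2\lambda)\ne1.$$

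To obtain it, take a nontrivial character of the cyclic subgroup of $R/2\Lambda$ generated by $2\lambda$, and extend it using the divisibility of the circle group. Continuity is not required.

The map $\sum c_\nu t^\nu\mapsto\sum\chi(\nu)c_\nu t^\nu$ is an automorphism of $\mathbb F[\mathrm i]$ that fixes constants and preserves valuations. Let $z$ be the image of $\xi$. Since $2$, $2p$ and $q$ lie in $2\Lambda$, the vector $z$ solves (2.1) with

$$(s,\varepsilon,\mu)=(\chi(1)t,\ \chi(p)t^p,\ t^q),\qquad\chi(1),\chi(p)\in\{1,-1\}.$$

We check the positivity hypothesis of Lemma 3.2 for $D=\chi(p)t^pA^p$ and $m=t^qa^q$. There are two cases.

Case (a): $p\le q$. Then $p\in2\Lambda$, so $\chi(p)=1$ and $D_{jj}>0$.

Case (b): $p>q$. The positive element $m_j/|z_j|^2$ has valuation at most $q$, whereas $D_{jj}$ has valuation $p>q$. Their sum is therefore positive.

In both cases $z$ has real coefficients. Thus $\chi(\lambda)=\pm1$, which contradicts $\chi(2\lambda)\ne1$. This proves the claim. If $b=c=0$, then $s$ does not occur in (2.1), and the same proof works with $\Lambda_0$.

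Let $x^*$ be the constant term of $\xi$. The series $\ell^T(\xi+tb/2-x^*)$ is zero or has a leading term $\kappa t^\omega$ with $0<\omega\in\Lambda$. In the latter case it differs from $\kappa t^\omega$ by less than $\eta t^\omega$ for every real $\eta>0$. Lemma 3.1 now gives (i). In particular $x(\theta)\to x^*$, and passing to the limit in (2.1) shows that $x^*$ solves the LCP.

If $p$ and $q$ are rational, then $x(\theta)$ is semialgebraic. It is therefore given for small $\theta$ by a convergent Puiseux series. By uniqueness of $\xi$, this series is $\xi+tb/2$. Its exponents are nonnegative multiples of $g$, which proves (ii). □

The argument also applies without regularization.

**COROLLARY 3.1.** *Let $M$ be a P₀ matrix, $a\in R^n_{++}$ and $c\in R^n$. Suppose that the system*
$$x>0,\qquad x_i(Mx+d+\mu c)_i=\mu a_i,\quad i=1,\dots,n,$$
*has a solution for all small $\mu>0$, and that these solutions are bounded. Then the solution is an analytic function of $\sqrt\mu$ at $\mu=0$.*

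*Proof.* Two solutions $x,x'$ satisfy $(M+\Delta)(x-x')=0$ with $\Delta_{ii}=\mu a_i/(x_ix_i')$, so they coincide by (3.1). The solution is thus a bounded semialgebraic function of $\mu$, and has a convergent Puiseux series $\sum_{\nu\ge0}c_\nu\mu^\nu$. The series $\sum e^{2\pi\mathrm i\nu}c_\nu t^\nu$ solves the same equations with $\mu=t$. It is real by Lemma 3.2 with $D=0$. Hence $2\nu\in\mathbb Z$ whenever $c_\nu\ne0$. □

By Theorem 3.1, a bounded path that is not eventually constant satisfies $\|x(\theta)-x^*\|\sim\kappa\theta^\omega$ with $\kappa>0$ and $\omega\in\Lambda$. We call $\omega$ its *convergence order*, and assign the order $\infty$ to an eventually constant path. For generic exponents, the dimension restricts the order further.

**THEOREM 3.2.** *Let $1,p,q$ be linearly independent over $\mathbb Q$. Every finite convergence order of a bounded path of an $n$-dimensional P₀ LCP has height at most $3^n$.*

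*Proof.* Regard (2.1) as $n$ equations of degree at most three in $(x,s,\varepsilon,\mu)\in\mathbb C^{n+3}$. Let $W$ be the irreducible complex variety defined by all polynomials that vanish at $(\xi,t,t^p,t^q)$.

The last three entries are algebraically independent, so $\dim W\ge3$. By (3.1), the Jacobian of (2.1) with respect to $x$ is nonsingular at this point. Hence $W$ is a three-dimensional irreducible component of the solution set. Bézout's inequality gives $\deg W\le3^n$, and affine maps do not increase the degree [6].

Choose $j$ such that $u=\xi_j+tb_j/2-x_j^*$ has valuation equal to the convergence order $\omega$. Projecting $W$ to $\mathbb C^4$, we obtain a nonzero polynomial of degree at most $3^n$ that vanishes at $(u,t,t^p,t^q)$. Two of its monomials must have equal valuation at this point. By linear independence, they contain different powers of $u$. Therefore

$$m\omega=m_0+m_1p+m_2q$$

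for integers $m\ge1$ and $|m_i|\le3^n$. The representation (2.3) of $\omega$ is unique, so $k_i=m_i/m$. □

## 4. Slowly convergent paths

In this section $a=e$, $\varepsilon=\theta^p$ and $\mu=\theta^q$. We build an LCP by appending *gates*. The input of a gate is an affine form $L$, with integer coefficients, in the variables introduced earlier.

- An *S-gate* adds one variable $z$. Its row of $Mx+d$ is $z+L$. We denote $z$ by $S[L]$.
- A *T-gate* adds two variables $z,w$. Their rows are $w+L$ and $w-z+2$, respectively. We denote $z$ by $T[L]$.

Each occurrence of $S[\cdot]$ or $T[\cdot]$ in a formula stands for a new gate. The resulting matrix is block lower triangular, with diagonal blocks

$$(1)\qquad\text{and}\qquad\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

Both blocks are P₀ matrices, so $M$ is a P₀ matrix. Both are also R₀ matrices. For the second block, $zw=0$ and $w(w-z)=0$ give $w=0$, and then $w-z\ge0$ gives $z=0$. By induction over the blocks, $M$ is an R₀ matrix.

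We allow errors in the path equations, so that the construction will also apply to iterates. Consider any family of positive vectors, indexed by values of $\theta$ tending to zero, such that the rows of the appended gates satisfy

$$x_i(Mx+d+\varepsilon x+f)_i=\mu,\qquad f_i=O(\theta^K),\qquad K>\max\{p,\ q/2+2r\}.\tag{4.1}$$

A *signal of order $\lambda>0$* is an affine form $u$, with integer coefficients, such that $u\sim\kappa\theta^\lambda$ along the family for some $\kappa>0$. We call $\kappa$ its *amplitude*.

To evaluate the gates, define

$$\sigma(L)=\frac{\sqrt{L^2+4(1+\varepsilon)\mu}-L}{2(1+\varepsilon)},\qquad\psi(z)=\frac\mu z-\varepsilon z-\sigma(2-z)\quad(z>0).$$

Direct calculation gives $-1<\sigma'<0$ and

$$\sigma(-L)=\sigma(L)+\frac L{1+\varepsilon},\qquad\sigma''(L)=\frac{2\mu}{(L^2+4(1+\varepsilon)\mu)^{3/2}}.\tag{4.2}$$

Uniformly for $L\ge1/2$, we have $\sigma(L)\sim\mu/L$ and $\sigma'(L)\sim-\mu/L^2$. The function $\psi$ is strictly decreasing. Solving (4.1) for a single gate yields

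$$S[L]=\sigma(L)+O(\theta^K),\qquad\psi(T[L])=L+O(\theta^K).\tag{4.3}$$

The second variable of a T-gate is $w=\sigma(2-T[L])+O(\theta^K)$.

**LEMMA 4.1.** *Assume (4.1). The form $E=1-S[-1]+S[1]$ is a signal of order $p$. If $p<q$, then $T[0]$ is a signal of order $(q-p)/2$. If $p\ge q$, then $S[1]$ is a signal of order $q$. Moreover, signals $u,v$ of orders $\lambda,\lambda'$ give the following new signals.*

| Operation | Form | Hypothesis | Order |
|---|---|---|---|
| raising | $u+S[-1]-S[-1-u]$ | $\lambda+r<K$ | $\lambda+r$ |
| lowering | $T[-E-u]-T[-E]$ | $r<\lambda<K$ | $\lambda-r$ |
| inversion | $T[u]$ | $\lambda<(q+r)/2$ | $q-\lambda$ |
| product | $S[u+v]-S[u]-S[v]+S[0]$ | $\lambda,\lambda'>q/2$ and $\lambda+\lambda'-q/2<K$ | $\lambda+\lambda'-q/2$ |

*All variables introduced by these gates converge, and their limits do not depend on the family.*

*Proof.* By (4.2) and (4.3), $E=\varepsilon/(1+\varepsilon)+O(\theta^K)\sim\varepsilon$. If $p\ge q$, then $K>q$, so $S[1]\sim\mu$. If $p<q$, then for each fixed $\gamma>0$,

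$$\psi\big(\gamma\sqrt{\mu/\varepsilon}\big)=(\gamma^{-1}-\gamma+o(1))\sqrt{\varepsilon\mu}.$$

Since $\theta^K=o(\sqrt{\varepsilon\mu})$ and $\psi$ is decreasing, $T[0]\sim\sqrt{\mu/\varepsilon}$.

*Raising.* By (4.2), the form equals

$$\frac{\varepsilon u}{1+\varepsilon}+\sigma(1)-\sigma(1+u)+O(\theta^K)\sim(\varepsilon+\mu)u.$$

*Lowering.* Let $z=T[-E-u]$ and $z'=T[-E]$. Each of $\psi(z)$, $\psi(z')$ and $\psi(1)$ equals $-\varepsilon+o(\theta^r)$. On $[1/2,3/2]$ we have $|\psi'|\ge\varepsilon+4\mu/9$. Hence $z,z'\to1$, and $\psi'\sim-(\varepsilon+2\mu)$ between them. Since $\psi(z)-\psi(z')=-u+O(\theta^K)$, the mean value theorem gives

$$z-z'\sim\frac u{\varepsilon+2\mu}.\tag{4.4}$$

*Inversion.* The hypothesis implies $\lambda<q$, $2\lambda<p+q$ and $\lambda<K$. Thus $\psi(\gamma\mu/u)=(\gamma^{-1}+o(1))u$ for each fixed $\gamma>0$. Monotonicity of $\psi$ gives $T[u]\sim\mu/u$.

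*Product.* Here $u,v=o(\sqrt\mu)$. By (4.2), the form equals

$$\int_0^u\!\!\int_0^v\sigma''(s+s')\,ds'\,ds+O(\theta^K)\sim\frac{uv}{4\sqrt\mu}.\tag{4.5}$$

Finally, the input of each S-gate tends to some $L_0\in\{-1,0,1\}$, so its variable tends to $\max\{-L_0,0\}$. The variables of a T-gate tend to $(1,0)$ in a lowering operation and to $(0,0)$ otherwise. □

These operations allow us to add and subtract orders modulo $r$.

**LEMMA 4.2.** *Assume (4.1), and let $\omega\in\Lambda_0\cap(0,r]$ have height at most $H$, where $H\ge1$. A signal of order $\omega$ can be obtained by appending $O(\log 2H)$ gates. If $K>1$ and a signal of order one is available, the same holds for $\omega\in\Lambda\cap(0,r]$. The gates do not depend on the family, and the implied constant depends only on $p,q,K$.*

*Proof.* Define the *class* of a signal of order $\lambda$ to be $\lambda-q/2$ modulo $r$. Call the signal *normal* if $q/2<\lambda\le q/2+r$. Raising and lowering preserve the class. A bounded number of them makes any signal of order less than $K$ normal.

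The product of two normal signals has order at most $q/2+2r<K$, and its class is the sum of their classes. Thus classes can be added with a bounded number of gates.

Classes can also be negated with a bounded number of gates. Take a normal signal of order $\lambda$. If $\lambda<(q+r)/2$, apply inversion. If $\lambda>(q+r)/2$, then $\lambda>r$, and we lower once and then invert. If $\lambda=(q+r)/2$, the class is $r/2$, which is its own negative.

If $p<q$, the signals $E$ and $T[0]$ have classes $-q/2$ and $-p/2$. If $p\ge q$, the signals $E$ and $S[1]$ have classes $p-q/2$ and $q/2$. A signal of order one has class $1-q/2$. By (2.3), the class $\omega-q/2$ is an integer combination of the available classes, with coefficients of size $O(H)$.

Repeated doubling and addition therefore produce a normal signal of this class with $O(\log2H)$ gates. Its order is congruent to $\omega$ modulo $r$. Lower it until its order lies in $(0,r]$. That order is $\omega$. □

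**THEOREM 4.1.** *There is a constant $C=C(p,q)$ with the following property. Let $\omega\in\Lambda\cap(0,r]$ have height at most $H$, where $H\ge1$. Then there is an LCP of dimension at most $C\log2H$ such that*

*(i) $M$ is a P₀ and R₀ matrix, and the entries of $M$ and $d$ are integers of absolute value at most six;*

*(ii) the path for $(a,b,c)=(e,0,e)$ converges to a solution $x^*$, and $\ell^T(x(\theta)-x^*)\sim\kappa\theta^\omega$ for some $\ell$ and some $\kappa>0$.*

*In particular, the convergence order is at most $\omega$. For $\omega\in\Lambda_0\cap(0,r]$, the same statement holds with $(a,b,c)=(e,0,0)$.*

*Proof.* Fix $K>\max\{1,p,q/2+2r\}$. For $(e,0,0)$, the path satisfies (4.1) with $f=0$, and Lemma 4.2 applies directly.

For $(e,0,e)$, every row contains the additional term $\theta$. We first construct an affine form that cancels this term to high order. Start with $h_0=0$, and suppose that $\eta=\theta-h_j=O(\theta^{1+jr})$ along the path. For $m=1,2$, put

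$$D_m=S[-m-h_j]-S[m-h_j].$$

Along the path, (4.2) gives

$$D_m=\sigma(-m+\eta)-\sigma(m+\eta)=\frac{m-\eta}{1+\varepsilon}+O(\mu|\eta|).$$

Hence $h_{j+1}=h_j+D_2-2D_1$ satisfies

$$\theta-h_{j+1}=O((\varepsilon+\mu)|\eta|)=O(\theta^{1+(j+1)r}).$$

After a bounded number of steps we obtain a form $h=\theta+O(\theta^K)$. Subtract $h$ from every row appended subsequently. This leaves the diagonal blocks unchanged, and the subsequent gates satisfy (4.1) with $f_i=\theta-h$. Since $h$ is a signal of order one, Lemma 4.2 gives a signal of order $\omega$.

In both cases the path converges, by Theorems 2.1(ii) and 3.1. The final signal tends to zero, so it has the form $\ell^T(x-x^*)$. This proves (ii).

Every signal used has coefficients, including its constant term, of absolute value at most two. Every input is a signed sum of at most two such signals or constants, possibly with $h$ subtracted. This proves the bound in (i). □

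We can now state the worst-case result. Let $\omega_n(p,q)$ be the infimum of the convergence orders of all bounded paths of P₀ LCPs of dimension at most $n$, over all choices of $(a,b,c)$.

**THEOREM 4.2.** *For all $p>0$ and $q\ge1$,*

$$\inf_n\omega_n(p,q)=g(p,q).$$

*More precisely, with constants depending on $p$ and $q$:*

*(i) if $p$ and $q$ are rational, then $\omega_n=g$ for all sufficiently large $n$;*

*(ii) if $p$ or $q$ is irrational, then $\omega_n\le2^{-\Omega(n)}$;*

*(iii) if $1,p,q$ are linearly independent over $\mathbb Q$, then for some $\gamma>0$ and all sufficiently large $n$,*
$$\delta(3^n)\le\omega_n\le\delta(2^{\gamma n});$$

*(iv) for Lebesgue almost every $(p,q)$, we have $\omega_n=2^{-\Theta(n)}$.*

*Proof.* Theorem 3.1 gives $\omega_n\ge g$. For every $(p,q)$, Theorem 4.1 gives $\omega_n\le\delta(2^{\gamma n})$ for some $\gamma>0$ and all large $n$. In the rational case $\delta(H)=g$ for large $H$, which proves (i). If $p$ or $q$ is irrational, Dirichlet's approximation theorem gives $\delta(H)=O(1/H)$, which proves (ii). The lower bound in (iii) is Theorem 3.2.

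For (iv), restrict $(p,q)$ to a bounded rectangle. Fix integers $m_1,m_2$ with $\max\{|m_1|,|m_2|\}=m\ge1$. The set where $m_1p+m_2q$ lies within $m^{-3}$ of an integer has measure $O(m^{-3})$. There are $O(m)$ such pairs for each $m$, so these measures are summable. By the Borel–Cantelli lemma, almost every $(p,q)$ satisfies the hypothesis of (iii) and has $\delta(H)\ge\kappa H^{-3}$ for some $\kappa>0$. Now apply (ii) and (iii). □

For rational exponents the order is independent of the dimension, but the constant in front of it can be doubly exponential.

**PROPOSITION 4.1.** *Let $p$ and $q$ be rational. For every $m\ge1$ there is an LCP of dimension $O(m)$, satisfying Theorem 4.1(i), whose path for $(a,b,c)=(e,0,e)$ satisfies*

$$\lim_{\theta\to0}\theta^{-g}\|x(\theta)-x^*\|\ge2^{2^m}.$$

*Proof.* Work as in the proof of Theorem 4.1, and construct a normal signal $u$ of class zero. Its order is $q/2+r$. By (4.2), the form $S[-2u]-S[2u]$ has the same order and twice the amplitude. We may therefore assume that the amplitude is at least $24$.

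Take the product of the signal with itself and lower it once. By (4.4) and (4.5), this preserves the order and changes the amplitude $\kappa$ to at least $\kappa^2/12$. After $j$ repetitions the amplitude is at least $12\cdot2^{2^j}$.

Now take the product with a fixed normal signal of class $g-q/2$, and lower the result to order $g$. This changes the amplitude by a factor that depends only on $p$ and $q$. The final form involves at most four variables, with coefficients $\pm1$. Taking $j=m+O(1)$ proves the inequality. The limit exists by Theorem 3.1(ii). □

## 5. Behavior of the algorithm

By (2.2), the iterates satisfy the path equations up to errors of size $O(\theta)$. When $q+4p<2$, the construction tolerates errors of this size.

**THEOREM 5.1.** *Let $q+4p<2$, and let $\omega\in\Lambda_0\cap(0,p]$ have height at most $H$, where $H\ge1$. There is an LCP of dimension $O(\log2H)$, satisfying Theorem 4.1(i), with a solution $x^*$ that has the following property. Every infinite run of the Zhao–Li algorithm with $a=e$, whatever its other parameters and starting point, satisfies $x^k\to x^*$ and*

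$$\|x^k-x^*\|\ge\kappa\,k^{-\omega/(1-p)}$$

*for some $\kappa>0$ and all sufficiently large $k$. If $q/p$ is irrational, the exponent can be made $2^{-\Omega(n)}$ in dimension at most $n$.*

*Proof.* Here $r=p<1/4$, and $K=1$ is admissible in (4.1). Take the LCP given by Lemma 4.2, including the gates for both $E$ and $T[0]$. By Theorem 2.1(ii), $\theta_k\to0$. By (2.2), the vectors $\bar x^k$ form a family satisfying (4.1). Since $x^k-\bar x^k=O(\theta_k)$ and $\omega<1$, Lemmas 4.1 and 4.2 give

$$x^k\to x^*,\qquad\|x^k-x^*\|\ge\kappa_1\theta_k^\omega\tag{5.1}$$

for some $\kappa_1>0$ and all large $k$. The limit does not depend on the run, and it solves the LCP by (2.2).

We next show that iterations of type (A) eventually cease. In such an iteration, the second block of the Newton equation and the condition $(x^{k+1},y^{k+1})\in\mathcal N(\beta,\theta_k^2)$ give

$$\theta_k^p(x^{k+1}-x^k)=y^{k+1}-Mx^{k+1}-d=\theta_k^{2p}x^{k+1}+O(\theta_k^2).$$

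Thus $x^k=(1-\theta_k^p)x^{k+1}+O(\theta_k^{2-p})$. In the coordinate $T[0]$, the left side is asymptotic to $\theta_k^{(q-p)/2}$, while the right side is $O(\theta_k^{q-p})$. This is impossible for large $k$.

In an iteration of type (B), subtracting the second blocks of the two neighborhood conditions gives

$$(\theta_k^p-\theta_{k+1}^p)\|x^{k+1}\|=O(\theta_k).$$

The coordinate $S[-1]$ tends to one. Hence $\theta_{k+1}/\theta_k=1-O(\theta_k^{1-p})$, and so $\theta_{k+1}^{p-1}-\theta_k^{p-1}=O(1)$. Summation gives $\theta_k\ge\kappa_2k^{-1/(1-p)}$ with $\kappa_2>0$. Together with (5.1), this proves the bound.

If $q/p$ is irrational, Dirichlet's theorem supplies positive elements of $\Lambda_0$ of height at most $H$ and size $O(1/H)$. The last assertion follows. □

For comparison, P$_*$ problems with $p<1$ admit a positive rate that is continuous in the exponents. The next result also gives convergence of the whole sequence. In [16, Theorems 5.2 and 5.3], this is shown when the problem is monotone or has a least element solution.

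**PROPOSITION 5.1.** *Let $M$ be a P$_*$ matrix, let the LCP be solvable, and let $p<1$. There is a solution $x^*$ such that, uniformly for $(x,y)\in\mathcal N(\beta,\theta)$,*

$$\|x-x^*\|=O\big(\theta^{\min\{p,\ 1-p,\ (q-p)/2\}}\big).$$

*In particular, the path and every infinite run of the algorithm converge to $x^*$.*

*Proof.* Suppose that $v_i(Mv)_i\le B_i-C_i$ for all $i$, where $B_i,C_i\ge0$. The P$_*$ inequality then implies

$$\sum_iC_i\le(1+\tau)\sum_iB_i.\tag{5.2}$$

Put $\varepsilon=\theta^p$ and $\rho_i=\varepsilon a_i^p$. The matrix $M+\varepsilon A^p$ has positive principal minors, so the LCP with this matrix and the vector $d$ has a unique solution $z(\varepsilon)$ [4]. For a solution $x^\circ$ of the original LCP, the vector $v=z(\varepsilon)-x^\circ$ satisfies

$$v_i(Mv)_i\le-\rho_iz_iv_i\le\tfrac12\rho_i(x_i^\circ)^2-\tfrac12\rho_iv_i^2.$$

By (5.2), $z(\varepsilon)$ is bounded. Each complementary basic solution is rational in $\varepsilon$, and the signs of its entries are constant for small $\varepsilon$. Thus $z(\varepsilon)$ is a bounded rational function near zero. It follows that $z(\varepsilon)=x^*+O(\varepsilon)$ for a solution $x^*$.

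Now take $\bar x$ and $f$ from (2.2), and let $v=\bar x-z(\varepsilon)$. Then

$$v_i(Mv)_i\le\theta^qa_i^q-\rho_iv_i^2-f_iv_i\le\theta^qa_i^q+\frac{f_i^2}{2\rho_i}-\tfrac12\rho_iv_i^2.$$

By (5.2), $\|v\|^2=O(\theta^{q-p}+\theta^{2-2p})$, which proves the estimate. Convergence of the iterates follows from Theorem 2.1(iii). □

## 6. Final remarks

For bounded regularized central paths of P₀ LCPs, convergence along a subsequence can be improved to convergence of order $g(p,q)$ when the exponents are rational. No larger order is valid, even for P₀ and R₀ problems. If either exponent is irrational, each bounded path still has a positive order, but these orders have no positive lower bound. The best guarantee is $g=1$, which holds for instance at $p=q=2$. In that case every bounded path is analytic in $\theta$ at its endpoint.

Our lower bounds concern the distance to the limit point. At bounded points of $\mathcal N(\beta,\theta)$, the residual $\|G_0(x,y)\|$ is always $O(\theta^{\min\{p,q/2,1\}})$. The examples therefore describe a slow drift among nearly exact solutions, and they do not show a comparable delay in the residual stopping test of [16]. We have not determined the best constant $\gamma$ in Theorem 4.2(iii), or whether the iterates can be equally slow when $q+4p\ge2$.
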